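\documentclass[]{iopart}

\newtheorem{theorem}{Theorem}

\begin{document}

\title[Fluctuations and bond chaos: a short proof]{A short proof of the exact
relation between free energy fluctuations and bond chaos in the
Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aspelmeier found two exact formulas for the variance of the free energy of the
Gaussian Sherrington-Kirkpatrick model, valid at every size and every positive
temperature. They involve 2- and 4-replica overlaps between samples with
correlated bonds. We prove both by showing that their integrands are total
derivatives with respect to the angle between the two sets of bonds. The only
probabilistic tool is a single Gaussian integration by parts. The upper bound of
the variance by the 2-replica term follows as well. Turning that bound into a
power of the system size requires an estimate of chaos, which we do not prove.
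\end{abstract}

\section{Introduction}

The free energy of the Sherrington-Kirkpatrick model \cite{SK} varies from
sample to sample, and the growth $\Delta F_N\sim N^\mu$ of its standard deviation
with the number of spins has long been studied. Chatterjee \cite{Chatterjee}
proved that in zero field $\Delta F_N^2=\mathcal O(N/\log N)$ at any positive
temperature. Recent preprints go much further. At the critical point Du and Huang
\cite{DuHuang} obtain $\Delta F_N^2=\frac16\log N+\mathcal O(1)$. Below it,
Aronow and Lopatto \cite{AL} place the variance between the orders $N^{4/15}$ and
$N^{7/15}$, and the value $\mu=\frac16$ is reported in \cite{OpenAI}.

Behind part of this work lies the connection between the fluctuations and bond
chaos, the sensitivity of the equilibrium state to a change of the couplings.
Aspelmeier \cite{Letter,Main} made the connection exact in the form of two
identities at finite $N$. His derivation follows a separate route for each
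identity. Each route starts from a double integral over two interpolation
parameters. Its integrand is expanded into four terms and integrated by parts
twice in the couplings. This produces third derivatives of the free energy,
which must be shown to cancel. A change of variables and the evaluation of
auxiliary integrals then yield the weight functions of the final formulas.

Here we give a proof without these steps. We rotate the bonds through an angle
$\theta$ and consider the correlation of the free energies before and after the
rotation. Its derivative is, up to a simple factor, the 2-replica term. The
derivative of the 2-replica term is in the same way the 4-replica term. Both
identities then follow from the product rule.

Sec.~\ref{secknown} states the identities and describes the closest earlier work.
They are proved in Sec.~\ref{secrotation}, with the few lines of Gaussian
calculus placed in \ref{appgauss}. Nothing else is needed for the proof.
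Sec.~\ref{secfluct} revisits two applications made in \cite{Main}, and
Sec.~\ref{secconclusion} concludes.

\section{Known results}
\label{secknown}

Let $J=(J_{ij})_{i<j}$ and $J'=(J'_{ij})_{i<j}$ consist of independent standard
Gaussian variables. A sample of $N$ Ising spins with bonds $J$ has the
Hamiltonian
\begin{equation}
\mathcal H_J(s)=-\frac{1}{\sqrt N}\sum_{i<j}J_{ij}s_is_j .
\end{equation}
We write $\Delta F_N^2$ for the variance of its free energy
$-\beta^{-1}\log\sum_s e^{-\beta\mathcal H_J(s)}$. A second sample, at distance
$\epsilon\ge0$ from the first, has the bonds
$(J+\epsilon J')/\sqrt{1+\epsilon^2}$. Given the bonds, take four independent
replicas, with $s^1,s^2$ drawn from the Gibbs measure of the first sample and
$s^3,s^4$ from that of the second. Their thermal average is
$\langle\cdots\rangle$, the average over $J$ and $J'$ is $E$, and the overlaps
are $q_{ab}=\frac1N\sum_i s_i^as_i^b$. Set
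\begin{equation}
\fl
Q_2(\epsilon)=E\langle q_{13}^2\rangle-\frac1N,\qquad
Q_4(\epsilon)=E\langle(q_{13}^2-q_{14}^2)(q_{13}^2-q_{23}^2)\rangle .
\end{equation}
The main result of \cite{Main} is the following.

\begin{theorem}[Aspelmeier]
For every $N\ge1$ and $0<\beta<\infty$,
\begin{eqnarray}
\beta^2\Delta F_N^2&=-\frac{N^2\beta^4}{16}\int_0^\infty d\epsilon\,f_1Q_4
 +\frac{N\beta^2}{4}\int_0^\infty d\epsilon\,g_1Q_2 ,
\label{first}\\
\beta^2\Delta F_N^2&=+\frac{N^2\beta^4}{16}\int_0^\infty d\epsilon\,f_2Q_4
 +\frac{N\beta^2}{4}\int_0^\infty d\epsilon\,g_2Q_2 ,
\label{second}
\end{eqnarray}
with the weights
\begin{eqnarray}
\fl
f_1(\epsilon)=\frac{4\epsilon^2}{(1+\epsilon^2)^2}
 \arcsin\frac{1}{\sqrt{1+\epsilon^2}},\qquad
g_1(\epsilon)=\frac{2}{(1+\epsilon^2)^{3/2}}
 \arcsin\frac{1}{\sqrt{1+\epsilon^2}},\\
\fl
f_2(\epsilon)=\frac{2\epsilon\log(1+\epsilon^2)}{(1+\epsilon^2)^2},\qquad
g_2(\epsilon)=\frac{\epsilon\log(1+\epsilon^2)}{(1+\epsilon^2)^{3/2}} .
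\end{eqnarray}
Moreover $Q_4\ge0$, so the last term of Eq.~(\ref{first}) is an upper bound for
$\beta^2\Delta F_N^2$.
\end{theorem}

The derivations of these identities that we know, in \cite{Letter,Main} and for
vector spins in \cite{Braun}, all use the double interpolation described above.
The closest later result is Chatterjee's formula
\cite[Theorem 3.8]{Chatterjee}, obtained from the Ornstein-Uhlenbeck process. It
contains no 4-replica term, and in the present conventions it reads
\begin{equation}
\beta^2\Delta F_N^2=\frac{N\beta^2}{2}\int_0^\infty d\epsilon\,
\frac{\epsilon}{(1+\epsilon^2)^{3/2}}\,Q_2 .
\label{oneterm}
\end{equation}
Chatterjee also differentiates overlaps along this process and shows that they
decrease. Tierz \cite{Tierz} gives a short derivation of Eq.~(\ref{oneterm}) from
the general Gaussian covariance representation, for which see \cite{HPS}. We do
not take any such representation as input. Eq.~(\ref{oneterm}) will come out of
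the same line as Eqs.~(\ref{first}) and (\ref{second}).

The differentiation rule we use is classical. It is Price's theorem
\cite{Price}, in the angular form found in Tsirelson's lectures
\cite[Exercise 14a4]{Tsirelson}. The rotation behind it is familiar from the
Maurey-Pisier argument \cite{Pisier}, and interpolation along a circle has been
applied to spin glasses in \cite{CGG}. Our contribution is the observation that
this rule makes the complete integrands of Eqs.~(\ref{first}) and (\ref{second})
total derivatives.

\section{Rotated Hamiltonian}
\label{secrotation}

\subsection{A total derivative}
\label{sectotal}

Put $\epsilon=\tan\theta$. The bonds of the second sample are then
$J_\theta=J\cos\theta+J'\sin\theta$. If $u$ and $v$ are continuously
differentiable functions of the bonds with bounded gradients, one integration by
parts (\ref{appgauss}) gives
\begin{equation}
\frac{d}{d\theta}E\,u(J)v(J_\theta)
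=-\sin\theta\;E\,\nabla u(J)\cdot\nabla v(J_\theta).
\label{rule}
\end{equation}

Let $\phi(s)$ be the vector with components $\beta s_is_j/\sqrt N$, $i<j$, which
we label by $\kappa$ or $\lambda$. The logarithm of the partition function is
$L(J)=\log\sum_s e^{J\cdot\phi(s)}$. Its gradient is the thermal mean of $\phi$
and its Hessian is the thermal covariance matrix of $\phi$, so both are bounded.
Define
\begin{eqnarray}
C(\theta)&=E\,L(J)L(J_\theta),\nonumber\\
A(\theta)&=E\sum_\kappa\partial_\kappa L(J)\,\partial_\kappa L(J_\theta),\\
B(\theta)&=E\sum_{\kappa,\lambda}\partial_\kappa\partial_\lambda L(J)\,
 \partial_\kappa\partial_\lambda L(J_\theta).\nonumber
\end{eqnarray}
Eq.~(\ref{rule}), with $u=v=L$ and with $u=v=\partial_\kappa L$, shows that
\begin{equation}
C'=-A\sin\theta,\qquad A'=-B\sin\theta .
\label{ode}
\end{equation}

The functions $A$ and $B$ are the overlap terms of the theorem. Indeed, with
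$\phi^a=\phi(s^a)$ we have
$\phi^a\cdot\phi^b=\frac{N\beta^2}{2}(q_{ab}^2-\frac1N)$. The Hessians of the two
samples can be written as
$\langle(\phi^1_\kappa-\phi^2_\kappa)\phi^1_\lambda\rangle$ and
$\langle\phi^3_\kappa(\phi^3_\lambda-\phi^4_\lambda)\rangle$. Since the replicas
are independent,
\begin{eqnarray}
A&=E\langle\phi^1\cdot\phi^3\rangle=\frac{N\beta^2}{2}\,Q_2,
\label{A}\\
B&=E\langle[(\phi^1-\phi^2)\cdot\phi^3]\,[\phi^1\cdot(\phi^3-\phi^4)]\rangle
 =\frac{N^2\beta^4}{4}\,Q_4 .
\label{B}
\end{eqnarray}
The sum defining $B$ is the trace of a product of two positive semidefinite
matrices. Hence $Q_4\ge0$.

Now let $w$ be any absolutely continuous function on $[0,\pi/2]$ which vanishes
at both ends. By Eq.~(\ref{ode}) and the product rule,
\begin{equation}
-(C+wA)'=(\sin\theta-w')\,A+w\sin\theta\,B .
\end{equation}
Since $J_0=J$ and $J_{\pi/2}=J'$, we have
$C(0)-C(\pi/2)=E\,L^2-(E\,L)^2=\beta^2\Delta F_N^2$. Integration therefore gives
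\begin{equation}
\beta^2\Delta F_N^2=\int_0^{\pi/2}d\theta\,
\left[(\sin\theta-w')\,A+w\sin\theta\,B\right].
\label{master}
\end{equation}
Each term is integrable because $A$ and $B$ are bounded. It remains to choose $w$
and to return to $\epsilon$ by means of
\begin{equation}
\cos\theta=\frac{1}{\sqrt{1+\epsilon^2}},\qquad
\sin\theta=\frac{\epsilon}{\sqrt{1+\epsilon^2}},\qquad
d\theta=\frac{d\epsilon}{1+\epsilon^2}.
\end{equation}
The choice $w=0$ gives Eq.~(\ref{oneterm}).

\subsection{The first identity}

Take $w=-(\frac\pi2-\theta)\sin\theta$. As
$\frac\pi2-\theta=\arcsin(1/\sqrt{1+\epsilon^2})$, the coefficients in
Eq.~(\ref{master}) are
\begin{eqnarray}
(\sin\theta-w')\,d\theta=\left(\frac\pi2-\theta\right)\cos\theta\,d\theta
 =\frac12\,g_1\,d\epsilon,\\
w\sin\theta\,d\theta=-\left(\frac\pi2-\theta\right)\sin^2\theta\,d\theta
 =-\frac14\,f_1\,d\epsilon .
\end{eqnarray}
With Eqs.~(\ref{A}) and (\ref{B}), this is Eq.~(\ref{first}).

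\subsection{The second identity}

Take $w=-\cos\theta\log\cos\theta$, extended by its limit $0$ at $\pi/2$. Its
derivative $w'=(1+\log\cos\theta)\sin\theta$ is integrable. As
$-\log\cos\theta=\frac12\log(1+\epsilon^2)$, the coefficients are now
\begin{eqnarray}
(\sin\theta-w')\,d\theta=-\sin\theta\,\log\cos\theta\;d\theta
 =\frac12\,g_2\,d\epsilon,\\
w\sin\theta\,d\theta=-\sin\theta\cos\theta\,\log\cos\theta\;d\theta
 =\frac14\,f_2\,d\epsilon .
\end{eqnarray}
This is Eq.~(\ref{second}), and the theorem is proved.

\section{Consequences for the fluctuations}
\label{secfluct}

In \cite{Main} the theorem is combined with nonrigorous replica estimates of the
overlaps from \cite{Chaos}. We do not prove those estimates. We show only how
Eq.~(\ref{master}) shortens two deductions from them.

\subsection{Above the critical temperature}

For $\beta<1$, let $h=1-\beta^2/\sqrt{1+\epsilon^2}=1-\beta^2\cos\theta$. The
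leading order replica values of the overlaps amount to replacing $A$ and $B$ by
\begin{equation}
\tilde A=\frac{\beta^2}{2}\left(\frac1h-1\right),\qquad
\tilde B=\frac{\beta^4}{2h^2}.
\end{equation}
The integrals which then arise from Eq.~(\ref{first}) were checked only
numerically in \cite{Main}. However, $\tilde A$, $\tilde B$ and
$\tilde C=-\frac12\log h-\frac{\beta^2}{2}\cos\theta$ satisfy Eq.~(\ref{ode}).
For these functions the integral in Eq.~(\ref{master}) thus equals
$\tilde C(0)-\tilde C(\pi/2)$, whichever $w$ is chosen. In particular,
\begin{equation}
\fl
-\frac{\beta^4}{8}\int_0^\infty d\epsilon\,\frac{f_1}{h^2}
+\frac{\beta^2}{4}\int_0^\infty d\epsilon\,g_1\left(\frac1h-1\right)
=-\frac12\log(1-\beta^2)-\frac{\beta^2}{2},
\end{equation}
which proves the numerical observation.

\subsection{Below the critical temperature}

By Eq.~(\ref{ode}) and $B\ge0$, the function
$m(\epsilon)=E\langle q_{13}^2\rangle$ is nonincreasing. Splitting the integral
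in Eq.~(\ref{oneterm}) at any $\epsilon_0>0$ gives
\begin{equation}
\Delta F_N^2\le\frac N2\left(\int_0^{\epsilon_0}d\epsilon\,\epsilon\,m(\epsilon)
+m(\epsilon_0)\right).
\label{bound}
\end{equation}
Suppose that there are constants $K$ and $\epsilon_0$, independent of $N$, with
\begin{equation}
m(\epsilon)\le K(N\epsilon^2)^{-1/2}\qquad\mbox{for }0<\epsilon\le\epsilon_0 .
\label{hypothesis}
\end{equation}
Then Eq.~(\ref{bound}) yields
$\Delta F_N^2\le\frac K2(\epsilon_0+\epsilon_0^{-1})N^{1/2}$, that is,
$\mu\le\frac14$.

This recovers the conditional bound of \cite{Main} from a weaker assumption.
There $m$ is taken to be of order $(N\epsilon^2)^{-2/3}$ between $N^{-1/2}$ and
$N^{-1/5}$, and of order $(N\epsilon^3)^{-1}$ between $N^{-1/5}$ and
$\epsilon_0$. Both expressions are at most $(N\epsilon^2)^{-1/2}$ in their
ranges, and for $\epsilon\le N^{-1/2}$ the assumption follows from $m\le1$.

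The weakening matters. If these replica expressions were uniform upper bounds for
the true $m$, Eq.~(\ref{bound}) would give
\begin{equation}
\fl
\Delta F_N^2\le\mathrm{const.}\times\left(
N^{1/3}\int_0^{N^{-1/5}}\frac{d\epsilon}{\epsilon^{1/3}}
+\int_{N^{-1/5}}^{\epsilon_0}\frac{d\epsilon}{\epsilon^2}+1\right)
=\mathcal O(N^{1/5}).
\end{equation}
This is incompatible with \cite[Theorem 1.4]{AL}, which states that for each
fixed $\beta>1$ there are positive constants $c_\beta$ and $c'_\beta$ with
$c_\beta N^{4/15}\le\beta^2\Delta F_N^2\le c'_\beta N^{7/15}$ for all large $N$.
The upper half of that statement gives $\mu\le\frac14$ without any assumption on
chaos, by much longer arguments which the present proof does not replace.

\section{Conclusion}
\label{secconclusion}

Aspelmeier's two identities and Chatterjee's formula are three cases of
Eq.~(\ref{master}). Their integrands differ by the derivative of a function $wA$
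which vanishes at both ends of the interval. This also explains why the 4-replica
term enters the two identities with opposite signs: its sign is that of $w$,
which we are free to choose. The proof never uses that the spin configurations
have equal a priori weights, so the theorem holds unchanged in a nonrandom
external field.

\appendix

\section{Derivative with respect to the angle}
\label{appgauss}

We prove Eq.~(\ref{rule}). Set
\begin{equation}
X=J_\theta,\qquad Y=\frac{dJ_\theta}{d\theta}=-J\sin\theta+J'\cos\theta .
\end{equation}
The pair $(X,Y)$ is a rotation of $(J,J')$. Hence $X$ and $Y$ are independent
standard Gaussian vectors, and $J=X\cos\theta-Y\sin\theta$. Therefore
\begin{eqnarray}
\frac{d}{d\theta}E\,u(J)v(J_\theta)
&=\sum_\kappa E\,Y_\kappa\,u(X\cos\theta-Y\sin\theta)\,\partial_\kappa v(X)
\nonumber\\
&=-\sin\theta\sum_\kappa E\,\partial_\kappa u(J)\,\partial_\kappa v(J_\theta).
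\end{eqnarray}
In the first line we may differentiate under the average because the derivative
is bounded by a constant times $(1+|J|)(|J|+|J'|)$, uniformly in $\theta$. The
second line is the Gaussian integration by parts
$E\,Y_\kappa G=E\,\partial G/\partial Y_\kappa$ at fixed $X$. It has no boundary
term since $u$ grows at most linearly. The result is continuous in $\theta$ by
bounded convergence.

\end{document}
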